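# The worst-case number of vertical searches in the computation of the pseudospectral abscissa

Claude

*Autonomous unpublished manuscript*

The algorithm of Meerbergen, Mengi, Michiels and Van Beeumen for the $\epsilon$-pseudospectral abscissa alternates local searches with global minimizations along vertical lines. These vertical searches dominate its cost. We determine how many are needed in the worst case by the version without subspace acceleration, assuming that they are exact and that the local iterates are points of smoothness. For $n\times n$ matrices of norm at most one and relative tolerance $\tau$, the number is

$$\mathcal O\Big(\sqrt{\log n\cdot\log(1/\epsilon)\cdot\log(n/\epsilon)}+\log(1/\tau)\Big).$$

We construct matrices that attain the square-root term, up to a constant factor, for all sufficiently small $\epsilon$ and all $n$ between $\log^3(1/\epsilon)$ and $\exp(\epsilon^{-1/10})$. In this range the bound is therefore sharp whenever $\tau\ge\epsilon/n$. The upper bound extends to analytic nonlinear eigenvalue problems, under a boundedness assumption on the pseudospectrum and a condition on the curvature constant of the local search. In the extremal examples, the local searches are trapped at strict locally rightmost points on the boundaries of tiny holes in the pseudospectrum.

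*Keywords:* pseudospectra; nonlinear eigenvalue problem; worst-case complexity; subharmonic functions; global optimization.

## 1. Introduction

Let

$$F(z)=\sum_j f_j(z)A_j$$

be a finite sum with analytic scalar functions $f_j$ and matrices $A_j\in\mathbb C^{n\times n}$. The $\epsilon$-pseudospectral abscissa of $F$ measures how far to the right its eigenvalues can move under perturbations of size $\epsilon$. Computing it is a nonconvex problem, since a pseudospectrum may have many locally rightmost points.

Meerbergen *et al.* (2017) escape from such a point by minimizing a singular value function over the vertical line through it, and restarting from the minimizer. They report that these vertical searches usually account for most of the work, and that few are needed in practice. We ask how far that observation can be turned into a guarantee.

### 1.1 *Formal definition*

For weights $w_j\in(0,\infty]$, let $w(z)$ be the vector with entries $f_j(z)/w_j$, and put

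$$W(z):=\|w(z)\|_1,\qquad \sigma(z):=\frac{\sigma_{\min}(F(z))}{W(z)},\qquad \lambda(z):=W(z)^2\big(\sigma(z)^2-\epsilon^2\big).$$

The $\epsilon$-pseudospectrum is $\Lambda_\epsilon=\{z:\sigma(z)\le\epsilon\}$, and $\alpha_\epsilon$ is the largest real part of its points. We assume that $F$ has a rightmost eigenvalue, with real part $\alpha$, and write $\mathbb C_{\ge\alpha}=\{z:\Re z\ge\alpha\}$. The *matrix case* is $F(z)=A-zI$ with $W\equiv1$. Matrix norms are spectral norms, and gradients are identified with complex numbers.

A *local search* (Meerbergen *et al.*, 2017, Algorithm 1) has a curvature constant $\gamma>0$. It repeatedly moves from $z\in\Lambda_\epsilon$ to the rightmost point of the disc

$$\Big\{z+h:\ \lambda(z)+\Re\big(\overline{\nabla\lambda(z)}\,h\big)+\tfrac\gamma2|h|^2\le0\Big\}.\tag{1.1}$$

The step is

$$\delta=\frac1\gamma\Big(\sqrt{|\nabla\lambda(z)|^2+2\gamma|\lambda(z)|}-\nabla\lambda(z)\Big).\tag{1.2}$$

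The real parts of the iterates are nondecreasing, and we call their limit the *outcome* of the local search. The procedure below is Algorithm 2 of that paper, with a tolerance $\tau\in(0,1/2]$ in the stopping test.

**Algorithm V**

1. Let $x_1$ be the outcome of a local search from a rightmost eigenvalue. Set $k=1$.
2. **Vertical search:** find a global minimizer $z_k$ of $\sigma$ on the line $\Re z=x_k$.
3. If $\sigma(z_k)\ge(1-\tau)\epsilon$, return $x_k$.
4. Let $x_{k+1}$ be the outcome of a local search from $z_k$. Increase $k$ and go to line 2.

We make three assumptions.

- **(A1)** The $f_j$ are analytic on a neighbourhood of $\mathbb C_{\ge\alpha}$, we have $W>0$ on $\mathbb C_{\ge\alpha}$, and $\Lambda_\epsilon\cap\mathbb C_{\ge\alpha}$ is bounded.
- **(A2)** At each iterate of a local search, $\sigma_{\min}(F(z))$ is simple and no $f_j$ of finite weight vanishes.
- **(A3)** The discs (1.1) lie in $\Lambda_\epsilon$, and $\gamma\ge2\|F'(z)\|^2+2\epsilon^2\|w'(z)\|_1^2$ on $\Lambda_\epsilon\cap\mathbb C_{\ge\alpha}$.

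Boundedness, smoothness at the iterates and feasibility of the discs also underlie the original analysis. The inequality in (A3) is satisfied by the analytical choice of $\gamma$ in Meerbergen *et al.* (2017, Theorems 2.2 and 2.4). In the matrix case we take the standard value $\gamma=2$, for which (A1) and (A3) always hold.

### 1.2 *Literature*

The criss-cross algorithm of Burke *et al.* (2003) converges globally, and quadratically near regular solutions; see also Benner & Mitchell (2019). Its searches in both coordinate directions are global and require dense eigenvalue computations. For large problems, locally convergent methods are due to Guglielmi & Overton (2011), Kressner & Vandereycken (2014) and Ahmed & Mengi (2025), among others. The iteration (1.2) and its local linear rate come from Mengi (2017).

These results do not bound the number of restarts in Algorithm V, and we know of no earlier polylogarithmic upper bound or unbounded lower bound for it. In the matrix case each restart gains at least $\tau\epsilon$, which gives only $\mathcal O(1/(\tau\epsilon))$ restarts when $\|A\|\le1$.

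Several ideas below are borrowed. Subharmonicity of norms of analytic matrix functions is a standard tool (Boyd & Desoer, 1985; Trefethen & Embree, 2005). The principle that a function stays large near a maximum modulus point, unless its maximum modulus bends sharply, belongs to Wiman–Valiron theory; see Bergweiler *et al.* (2008) and Bergweiler (2009). Lemma 2.2 is a one-sided quantitative statement of this kind. Tracking both the value and the slope of a convex function follows Radzik (1992). Our examples use the familiar exponential growth of resolvents of Toeplitz-like matrices (Trefethen & Embree, 2005).

### 1.3 *Motivation and outline*

A local search that starts deep inside $\Lambda_\epsilon$ can still stop almost at once by running into a hole. In Section 2 we show that each such event forces a certain convex function to bend by a definite amount. In Section 3 we add up these amounts and obtain the upper bound. In Section 4 we build matrices whose holes are spaced as closely as this argument permits.

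Together, the results show that the worst-case number of vertical searches in Algorithm V, over $n\times n$ matrices with $\|A\|\le1$ that satisfy (A2), is

$$\Theta\Big(\sqrt{\log n\cdot\log(1/\epsilon)\cdot\log(n/\epsilon)}\Big).\tag{1.3}$$

This holds for sufficiently small $\epsilon$, for $\log^3(1/\epsilon)\le n\le\exp(\epsilon^{-1/10})$ and for $\epsilon/n\le\tau\le1/2$. For example, the order is $\log^{3/2}n$ when $\epsilon=1/n$. Remarks 3.3 and 4.4 describe what carries over to subspace acceleration. All implied constants are absolute.

## 2. Progress of a local search

Assumptions (A1)–(A3) are in force in this section and the next. By (A1), the function $\min(\sigma,\epsilon)$ is Lipschitz on $\mathbb C_{\ge\alpha}$. Let $K$ be a Lipschitz constant, and set

$$\kappa:=\frac{K(\alpha_\epsilon-\alpha)}{\epsilon}\ge1,\qquad \rho:=\frac{\epsilon}{5K}.$$

Fix any $L\ge\log(90\kappa)$. In the matrix case we can take $K=1$.

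### 2.1 *A convex function*

For $\Re z>\alpha$, let $u(z):=\log(\epsilon/\sigma(z))$. Given a point $z_0$ of this half-plane, there are unit vectors $a,b$ and unimodular numbers $\theta_j$ such that the analytic function

$$f(z)=\epsilon\Big(\sum_j\theta_j\frac{f_j(z)}{w_j}\Big)\,a^*F(z)^{-1}b$$

satisfies $\log|f|\le u$, with equality at $z_0$. We call $f$ a *minorant at* $z_0$. The existence of minorants shows that the continuous function $u$ is subharmonic. If $u$ is differentiable at $z_0$, then $\nabla u=\nabla\log|f|$ there.

For $x>\alpha$, define

$$M(x):=\sup_{y\in\mathbb R}\max\{u(x+\mathrm iy),0\}.$$

By (A1) and the maximum principle on vertical strips, $M$ is convex. It vanishes for $x\ge\alpha_\epsilon$, so it is nonincreasing.

Let $m(x)$ be the negative of the left derivative of $M$. This function is nonnegative, nonincreasing and left-continuous, and

$$m(x')\le\frac{M(x)-M(x')}{x'-x}\le m(x)\qquad(x<x').\tag{2.1}$$

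Since $M(\alpha_\epsilon)=0$ and $\epsilon e^{-M}$ is $K$-Lipschitz, we also have

$$\frac{M(x)}{\kappa}\le\frac{\epsilon\,m(x)}{K}\le e^{M(x)}.\tag{2.2}$$

We write $M_k=M(x_k)$, $m_k=m(x_k)$ and $s_k=x_{k+1}-x_k$. Then $u(z_k)=M_k$, and $M_k>\tau$ whenever the $k$th vertical search does not stop the algorithm.

### 2.2 *Direction of the steps*

Let $\mathcal K$ be the convex cone $\{z:|z|\le3\Re z\}$.

**LEMMA 2.1** Along a local search, $u$ tends to zero. If $z$ is an iterate with $\Re z>\alpha$ and $u(z)>0$, its step $\delta$ has the following properties.

**(i)** If $u(z)\ge1$, then $\delta\in\mathcal K$.

**(ii)** If $\delta\notin\mathcal K$, then $3|\nabla u(z)|\,\Re\delta\ge u(z)$.

*Proof.* At every iterate, (A3) gives

$$|\nabla\lambda|\le2\epsilon W\big(\|F'\|+\epsilon\|w'\|_1\big)\le2\epsilon W\sqrt\gamma,\tag{2.3}$$

and (1.2) gives

$$\Re\delta\ge\frac{2|\lambda|}{\sqrt{|\nabla\lambda|^2+2\gamma|\lambda|}+|\nabla\lambda|}\qquad(\lambda\ne0).\tag{2.4}$$

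The iterates stay in a compact set, and the real parts of the steps are summable. Hence $\lambda\to0$, and so $u\to0$.

By (1.2), $\cos^2(\arg\delta)\ge2\gamma|\lambda|/(|\nabla\lambda|^2+2\gamma|\lambda|)$. Thus $\delta\in\mathcal K$ whenever $|\nabla\lambda|^2\le16\gamma|\lambda|$. As $|\lambda|=\epsilon^2W^2(1-e^{-2u})$, part (i) follows from (2.3).

For (ii), we have $|\nabla\lambda|^2>16\gamma|\lambda|$. In the identity

$$\nabla\lambda=2\lambda\,\nabla W/W-2W^2\sigma^2\nabla u,$$

the first term has modulus at most $2\epsilon\|w'\|_1\sqrt{|\lambda|}\le\sqrt{2\gamma|\lambda|}\le|\nabla\lambda|/2$. Therefore $|\nabla\lambda|\le4W^2\sigma^2|\nabla u|$. Now (2.4) and $|\lambda|=W^2\sigma^2(e^{2u}-1)$ yield

$$\Re\delta\ge\frac{2|\lambda|}{3|\nabla\lambda|}\ge\frac{e^{2u}-1}{6|\nabla u|}\ge\frac{u}{3|\nabla u|}.\qquad\square$$

### 2.3 *Short local searches*

We call the local search from $z_k$ *long* if $s_k\ge M_k/(72m_k)$, and *short* otherwise. A long search achieves a fixed fraction of the Newton step for $M$.

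For $0<r\le\infty$, let $P_r(z)=2\Re(1/z)-1/r$ and $\mathcal D_r=\{P_r>0\}$. This is the disc $|z-r|<r$, or the right half-plane if $r=\infty$. We use Julia's lemma (Pommerenke, 1992, Chapter 4) in the following form. If $g$ is analytic on $\mathcal D_r$ and near $0$, with $|g|\le1$ on $\mathcal D_r$ and $|g(0)|=1$, then

$$P_r(z)\,\frac{1-|g(z)|}{1+|g(z)|}\le-\partial_x\log|g|(0)\qquad(z\in\mathcal D_r).\tag{2.5}$$

**LEMMA 2.2** If the local search from $z_k$ is short, then $M_k>8$ and

$$m(x_k)-m(x_k+18s_k)\ge\frac{M_k}{18\,s_k\min(L,M_k)}.\tag{2.6}$$

*Proof.* Translate the variable $z$ so that $z_k=0$, and let $f$ be a minorant at $0$. We have $\log|f(z)|\le M(x_k+\Re z)$, with equality at $0$. Hence

$$0\le-\partial_x\log|f|(0)\le m_k,\qquad \partial_y\log|f|(0)=0.\tag{2.7}$$

*Step 1: $M_k>8$.* Suppose that $M_k\le8$. Let $z\in\mathcal K$ with $0<\Re z\le s_k$, and put $t=\frac92m_k\Re z$. Since the search is short, $t<M_k/16\le1/2$. Apply (2.5) with $r=\infty$ and $g=e^{-M_k}f$. As $P_\infty(z)\ge2/(9\Re z)$, this gives

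$$\tanh\frac{M_k-u(z)}2\le t.$$

It follows that $M_k-u(z)\le\sinh(M_k-u(z))\le8t/3$. In particular, $u(z)\ge M_k/2$.

If $z$ is an iterate, apply the Schwarz–Pick inequality on the right half-plane to $e^{-M_k}\tilde f$, where $\tilde f$ is a minorant at $z$. We obtain

$$|\nabla u(z)|\le\frac{\sinh(M_k-u(z))}{\Re z}\le12m_k.$$

The bounds $u\ge M_k/2$ and $|\nabla u|\le12m_k$ also hold at $0$, by (2.7).

By Lemma 2.1(ii), a step from such an iterate that is not in $\mathcal K$ would have real part at least $M_k/(72m_k)>s_k$. This is impossible. By induction, all iterates lie in $\mathcal K$ and satisfy $u\ge M_k/2$, which contradicts $u\to0$.

*Step 2: a nearby disc on which $u$ is small.* Let $\zeta$ be the first iterate with $u(\zeta)\le1$. By Lemma 2.1(i), $\zeta\in\mathcal K$. If $|z-\zeta|\le\rho$ and $\Re z\ge0$, then

$$\sigma(z)\ge\epsilon/e-\epsilon/5\ge\epsilon/e^2,$$

so $u(z)\le2$. In particular, $|\zeta|>\rho$. Put $r=|\zeta|^2/\Re\zeta$. Then $\rho<r\le9s_k$ and $P_r(\zeta)=1/r$.

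Define

$$\tilde m=\frac{M_k-M(x_k+18s_k)}{18s_k},\qquad h(z)=M_k-\tilde m\,\Re z-u(z).$$

The function $h$ is superharmonic, and by convexity of $M$ it is nonnegative on $\overline{\mathcal D_r}$. On this disc, $\tilde m\Re z\le18m_ks_k<M_k/4$. Thus $h\ge M_k/2$ on the part of $\overline{\mathcal D_r}$ where $|z-\zeta|\le\rho$. Moreover, (2.7) gives

$$\limsup_{t\downarrow0}h(t)/t\le m_k-\tilde m.\tag{2.8}$$

*Step 3: two bounds on $m_k-\tilde m$.* Let $\Gamma$ be the Green function of $\mathcal D_r$ with pole $\zeta$. It satisfies $\Gamma(z)\le\log(2r/|z-\zeta|)$, and its inward normal derivative at $0$ is $P_r(\zeta)=1/r$. Also $2r/\rho\le90\kappa$. The minimum principle therefore gives

$$h\ge\frac{M_k}{2L}\,\Gamma\qquad\text{on }\mathcal D_r\setminus\{|z-\zeta|\le\rho\}.$$

Together with (2.8), this shows that $m_k-\tilde m\ge M_k/(18s_kL)$.

Next apply (2.5) at $\zeta$ to $g(z)=f(z)e^{-M_k+\tilde mz}$, for which $|g|\le e^{-h}$. This gives

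$$m_k-\tilde m\ge\frac{\tanh(M_k/4)}{r}\ge\frac1{18s_k}.$$

Since $\tilde m\ge m(x_k+18s_k)$ by (2.1), these two bounds prove (2.6). $\square$

## 3. Upper bound on the number of vertical searches

**THEOREM 3.1 (Nonlinear eigenvalue problems)** Suppose that (A1)–(A3) hold. Let $L\ge\log(90\kappa)$ and

$$H:=\log\Big(3+\frac1L\log\frac{\epsilon}{\sigma(z_1)}\Big).$$

Then Algorithm V stops after $\mathcal O\big(\sqrt{LH(L+H)}+\log(1/\tau)\big)$ vertical searches.

*Proof.* We first bound $m_2$. If $M_1\le8$, then $\epsilon m_2/K\le e^8$ by (2.2). If $M_1>8$, consider the first iterate $\zeta$ after $z_1$ with $u(\zeta)\le1$. As in Step 2 above, $\zeta-z_1\in\mathcal K$ and $|\zeta-z_1|>\rho$. Hence $s_1>\rho/3$, and (2.1) gives $\epsilon m_2/K\le15M_1$.

Consequently, every index $k\ge2$ at which the algorithm does not stop satisfies

$$\tau<M_k\le M_1,\qquad \frac{M_k}\kappa\le\frac{\epsilon m_k}K\le e^8(1+M_1).\tag{3.1}$$

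It suffices to bound the length of any finite initial run of these indices.

Divide the run into *groups* according to the powers of two $\mu,\nu$ for which $M_k\in[\mu,2\mu)$ and $m_k\in[\nu,2\nu)$. Both sequences are nonincreasing, so each group consists of consecutive indices, and at least one of $\mu,\nu$ decreases from each group to the next. Since $\log(2+M_1)\le H+\log L$, (3.1) shows that there are $\mathcal O(L+H+\log(1/\tau))$ groups. Only $\mathcal O(L+H)$ of them have $\mu\ge8$.

Consider a group $\{a,\dots,b\}$ with $a<b$, and put $\theta=(M_a-M_b)/\mu\in(0,1)$. By (2.1),

$$\sum_{k=a}^{b-1}s_k\le\theta\mu/\nu.\tag{3.2}$$

A long search has $s_k\ge\mu/(144\nu)$, so the group contains at most $145$ long searches. By Lemma 2.2, it can contain short searches only if $\mu\ge8$.

Let $L_\mu=\min(L,2\mu)$, and consider the short searches in the group with $s_k\in(t/2,t]$. Their starting abscissae are more than $t/2$ apart. Hence no point lies in more than $36$ of the intervals $[x_k,x_k+18s_k)$. By (2.6), each interval has mass at least $\mu/(18tL_\mu)$ for the positive measure $-\mathrm dm$. The total mass of $[x_a,\infty)$ is $m_a<2\nu$. The number of these searches is therefore $\mathcal O(L_\mu\nu t/\mu)$.

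Summing over $t=t_0,t_0/2,t_0/4,\dots$ shows that there are $\mathcal O(L_\mu\nu t_0/\mu)$ short searches with $s_k\le t_0$. By (3.2), at most $1+\theta\mu/(\nu t_0)$ searches have $s_k>t_0$. Choosing $t_0=(\mu/\nu)\sqrt{\theta/L_\mu}$, we find that the group contains

$$\mathcal O\big(1+\sqrt{L_\mu\theta}\big)$$

short searches.

For each fixed $\mu$, the values of $\theta$ add up to at most one. Summing over the groups with $\mu\ge8$ therefore gives

$$\sum L_\mu\theta\le\sum_{8\le2^i\le M_1}\min(L,2^{i+1})=\mathcal O(LH).$$

By the Cauchy–Schwarz inequality, $\sum\sqrt{L_\mu\theta}=\mathcal O(\sqrt{LH(L+H)})$. The remaining contribution is $\mathcal O(1)$ per group. As $L,H\ge1$, we have $L+H\le\sqrt{2LH(L+H)}$, and the theorem follows. $\square$

**COROLLARY 3.2 (Matrices)** Let $A\in\mathbb C^{n\times n}$ with $n\ge2$ and $\|A\|\le1$, let $\epsilon\le1/2$, and suppose that (A2) holds. Then Algorithm V returns a value within $8\tau$ of $\alpha_\epsilon$ after

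$$\mathcal O\Big(\sqrt{\log n\cdot\log(1/\epsilon)\cdot\log(n/\epsilon)}+\log(1/\tau)\Big)$$

vertical searches.

*Proof.* Here $\kappa\le3/\epsilon$, so we may take $L=\log(270/\epsilon)$. The first step from the rightmost eigenvalue equals $\epsilon$. Hence $x_1\ge\alpha+\epsilon$ and $|\det(A-z_1I)|\ge\epsilon^n$. Since $\|A-z_1I\|\le3$, we get $\sigma(z_1)\ge\epsilon^n/3^{n-1}$, so $H\le\log(n+3)$. Theorem 3.1 now gives the count.

For the accuracy, the three lines theorem shows that $\sup_yu(x+\mathrm iy)$ is convex for $x>\alpha$. This function vanishes at $\alpha_\epsilon$, and it is at most $-1$ at $x=1+e\epsilon\le\alpha_\epsilon+4$. At termination, therefore, $\alpha_\epsilon-x_k\le4M_k\le8\tau$. $\square$

## 4. Matrices that attain the bound

**THEOREM 4.1 (Lower bound)** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\log^3(1/\epsilon)\le n\le\exp(\epsilon^{-1/10})$. Then there are a matrix $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$ and an integer

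$$N\ge c\sqrt{\log n\cdot\log(1/\epsilon)\cdot\log(n/\epsilon)}$$

such that each of the first $N$ vertical searches of Algorithm V has a unique minimizer, at which $\sigma<\epsilon/2$. The initial local search and the $N$ local searches that follow satisfy (A2) and converge to strict locally rightmost points of $\Lambda_\epsilon$.

The matrix is block diagonal. Block $k$ wins the $k$th vertical search and then stops the ensuing local search at a hole. We use the parameters

$$D=\tfrac19\log\frac1\epsilon,\qquad d=\Big\lfloor\log\frac n{D^2}\Big\rfloor,\qquad p=\frac d{2D},\qquad q=\Big\lfloor\frac{\sqrt{Dp(p+1)}}{12}\Big\rfloor.$$

We have $\frac13\log n\le d\le\log n$ and $Dp(p+1)=d^2/(4D)+d/2$. Thus $D$, $d$ and $q$ tend to infinity as $\epsilon\to0$, uniformly in the admissible $n$. All estimates below are for sufficiently small $\epsilon$. Using $q\ge p\sqrt D/24$, we then have

$$20d\le e^D,\qquad p\le q\le d/12,\qquad (d+2)/q\le D.\tag{4.1}$$

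Algorithm V commutes with a simultaneous scaling of $A$ and $\epsilon$. It therefore suffices to construct a matrix of norm at most $e^{4D}$ for the level $\hat\epsilon=e^{-5D}$.

### 4.1 *A chain of cells*

Let $Q(t)=t^2+t-\frac7{36}$, so that $Q(1/6)=0$. We have

$$Q(1)^2-|Q(e^{\mathrm i\vartheta})|^2=\tfrac{29}{18}(1-\cos\vartheta)-\tfrac7{18}(1-\cos2\vartheta)\ge0,$$

and hence

$$|Q(t)|\le Q(1)<2\qquad(|t|\le1).\tag{4.2}$$

Suppose that $B$ is the weighted adjacency matrix of an acyclic directed graph. The $(i,j)$ entry of $(I-\chi B)^{-1}$ is the *path sum* from $i$ to $j$: each path contributes the product of its weights times $\chi$ to the power of its length. Put $\xi=Q(\chi^q)$.

A *gadget* is a directed path $0\to1\to\dots\to2q$ with unit weights, together with a terminal vertex. The terminal receives edges from $0$, $q$ and $2q$, with weights $-\frac7{36}$, $1$ and $1$. The path sum from $0$ to the terminal is $\chi\xi$.

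A *cell* consists of two gadgets in series, followed by a path of $d$ edges. The last of these edges has weight $e^D$, and the others have weight $1$. One further edge, of weight $\frac34$, joins the first vertex of the cell to the last. A cell has at most $2d$ vertices, and the path sum across it is

$$\phi=\tfrac34\chi+e^D\chi^{d+2}\xi^2.\tag{4.3}$$

Join $a$ cells in series, identifying the last vertex of each with the first vertex of the next. Let $B_a$ be the resulting adjacency matrix, and let $G_a=(I-\chi B_a)^{-1}$. All in-degrees and out-degrees are at most three, so $\|B_a\|\le3e^D$.

Each entry of $G_1$ is a nonnegative combination of monomials $\chi^i\xi^j$ with $j\le2$. At most ten paths join any two vertices of a cell, so

$$1\le\|G_1\|\le20d\,e^D\max(1,|\chi|)^{2d}\le e^{2D}\max(1,|\chi|)^{2d}.$$

Partition the vertices by cells, assigning each shared vertex to the earlier cell. Then

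$$G_a=E+\sum_{\ell=0}^{a-2}\phi^\ell E_\ell.\tag{4.4}$$

Here $E$ is block diagonal, and its blocks are submatrices of $G_1$. The matrix $E_\ell$ occupies the $(\ell+1)$th block superdiagonal. Each of its blocks is the product of part of a column and part of a row of $G_1$. Thus $E$ and each $E_\ell$ have norm at most $\|G_1\|^2$. The path sum across the whole chain is $\phi^a$, so

$$|\phi|^a\le\|G_a\|\le e^{4D}\max(1,|\chi|)^{4d}\Big(1+\sum_{\ell=0}^{a-2}|\phi|^\ell\Big).\tag{4.5}$$

### 4.2 *The blocks*

Set $x_1=1$. Given $x_k\in[1,e^D]$, define

$$b_k=40dD\,(e^D/x_k)^p,\qquad a_k=\lceil b_k\rceil,\qquad y_k=2ke^{2D},$$

and let the $k$th block be

$$T_k=x_k(2B_{a_k}-I)+\mathrm iy_kI.$$

Its only eigenvalue is $-x_k+\mathrm iy_k$, and its resolvent is

$$R_k(z)=(zI-T_k)^{-1}=\frac{\chi}{2x_k}\,G_{a_k}(\chi),\qquad\chi=\frac{2x_k}{z-\mathrm iy_k+x_k}.$$

The norm $\|R_k(z)\|$ is even in $\Im z-y_k$. By (4.5),

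$$|\chi|\le1\ \text{ and }\ |\phi|\le\tfrac9{10}\quad\Longrightarrow\quad\|R_k(z)\|\le6e^{4D}<e^{5D}.\tag{4.6}$$

Let

$$\eta(s)=\log\frac{1+e^s}2=\frac s2+\log\cosh\frac s2.$$

Then $s/2\le\eta(s)$ and $|\eta(s)|\le|s|$. On the line $\Re z=x_ke^s$ we have $|\chi|\le e^{-\eta(s)}$, with equality only at $\Im z=y_k$.

The next lemma defines $x_{k+1}$.

**LEMMA 4.2** There is a number $x_{k+1}$ with

$$\frac1{2q}<\log\frac{x_{k+1}}{x_k}<\frac4q\tag{4.7}$$

such that the following hold.

**(i)** On the segment $[x_k,x_{k+1}]+\mathrm iy_k$, the largest singular value of $R_k$ is simple and has a negative derivative in $x$. It equals $e^{5D}$ at the right endpoint.

**(ii)** At that endpoint, $\partial_y^2\|R_k\|<0$.

**(iii)** On the line $\Re z=x_k$, the unique maximizer of $\|R_k\|$ is $x_k+\mathrm iy_k$. There $\log\|R_k\|\ge b_kD-D-1$.

**(iv)** If $|\Im z-y_k|\ge2e^{2D}$, then $\|R_k(z)\|<e^{5D}$.

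*Proof.* (i) Let $z=x+\mathrm iy_k$ with $x\ge x_k$ and $\chi^q>1/6$. Then $\chi$ and $\xi$ are positive and decrease with $x$. By (4.4), the entries of $G_{a_k}$ are nonnegative and nonincreasing in $x$. The row of the first vertex is positive, so $R_k^{\mathrm T}R_k$ is entrywise positive. Perron's theorem gives simplicity, and the factor $\chi$ in $R_k$ makes the derivative of the norm negative.

At $\chi^q=1/6$ we have $\phi\le3/4$, so $\|R_k\|<e^{5D}$ by (4.6). At $\chi^q=1/2$ we have $\xi=5/9$, and (4.1) gives $\phi\ge(e/2)^D\xi^2\ge2$. There (4.5) yields $\|R_k\|\ge2^{a_k}/(4e^D)>e^{5D}$.

Let $x_{k+1}$ be the intermediate point at which $\|R_k\|=e^{5D}$. Then $s=\log(x_{k+1}/x_k)$ satisfies $\log2<q\eta(s)<\log6$, which implies (4.7).

(ii) At the endpoint, $\frac9{10}\le\chi\le1$. By (4.6), $\phi>\frac9{10}$. By (4.5), $\phi^{a_k}\le4e^{6D}$, so $\phi\le\frac65$. The share of the second term in (4.3) therefore satisfies

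$$\beta:=1-\frac{3\chi}{4\phi}\in\Big[\frac16,\frac7{16}\Big].$$

For an analytic function $f$ of $x$ that is positive for real $x$ near $x_{k+1}$, write $\langle f\rangle=(\log f)''(x_{k+1})$. This quantity is additive over products. For sums, with $t=f/(f+g)$ at $x_{k+1}$,

$$\langle f+g\rangle=t\langle f\rangle+(1-t)\langle g\rangle+t(1-t)\big(f'/f-g'/g\big)^2.\tag{4.8}$$

Put $\omega=-\xi'/\xi>0$, evaluated at $x_{k+1}$. We have $\langle\chi\rangle>0$, and $\langle\xi\rangle\ge-\omega^2$ because $\xi$ is convex in $x$. The logarithmic derivatives of the two terms in (4.3) differ by at least $2\omega$. Hence (4.8) gives

$$\langle\phi\rangle\ge\big(-2\beta+4\beta(1-\beta)\big)\omega^2\ge\omega^2/10.$$

By (4.8) again, each nonzero entry $f$ of $G_1$ has $\langle f\rangle\ge-2\omega^2$. It follows from (4.4) that every nonzero entry $f$ of $R_k$ has $\langle f\rangle\ge-4\omega^2$, and that those with $\ell\ge50$ have $\langle f\rangle\ge\omega^2$.

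Let $R$ be the value of $R_k$ at the endpoint. Let $R^0$ be its part coming from $E$ and the terms with $\ell<50$, so that $\|R^0\|\le51e^{4D}$. Since

$$|f(x_{k+1}+\mathrm iy)|=f(x_{k+1})\big(1-\tfrac12\langle f\rangle y^2+o(y^2)\big),$$

we have, entrywise as $y\to0$,

$$\big|R_k(x_{k+1}+\mathrm iy_k+\mathrm iy)\big|\le\big(1-\tfrac12\omega^2y^2+o(y^2)\big)R+\tfrac52\omega^2y^2R^0.$$

For small $y$, the norm is thus at most $(1-\frac14\omega^2y^2)e^{5D}$. This proves (ii).

(iii) On this line $|\chi|\le1$, so (4.2) gives $|G_{a_k}(\chi)|\le G_{a_k}(1)$ entrywise. Hence $\|R_k(z)\|\le|\chi|\,\|R_k(x_k+\mathrm iy_k)\|$, which proves uniqueness. The lower bound follows from (4.5), since $\phi\ge e^D$ at $\chi=1$.

(iv) Here $|\chi|\le e^{-D}$, so $|\phi|\le5e^{-D}$ and (4.6) applies. $\square$

We continue the recursion as long as $x_k\le e^D$, and let $N$ be the number of blocks obtained. By (4.7),

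$$qD/4<N<2qD+1\le dD.\tag{4.9}$$

### 4.3 *The run of the algorithm*

The lengths $a_k$ are chosen so that each block dominates on its own vertical line.

**LEMMA 4.3** If $1\le j,k\le N$, $j\ne k$ and $\Re z=x_k$, then $\|R_j(z)\|<\|R_k(x_k+\mathrm iy_k)\|$.

*Proof.* Put $s=\log(x_k/x_j)$. Then $1/(2q)\le|s|\le D$ and $b_k=b_je^{-ps}$. Let $\chi,\xi,\phi$ refer to block $j$.

If $s<0$, then $|\xi|\le3e^{2q|s|}$, and so $|\phi|\le10e^{D-d\eta(s)+6q|s|}$. If $s>0$, then

$$|\phi|\le\tfrac34+4e^{D-d\eta(s)}\le\max\{1,16e^{D-d\eta(s)}\}.$$

Since $q|s|\ge1/2$, in both cases

$$\log\max(1,|\phi|)\le\Phi:=\max\{0,\ D-d\eta(s)+11q|s|\}\le3dD.$$

Using (4.5), $\log a_j\le dD$ and $a_j\le b_j+1$, we obtain

$$\log\|R_j(z)\|\le4D+(4d+1)D+\log a_j+a_j\Phi\le13dD+b_j\Phi.\tag{4.10}$$

Consider the convex function

$$\Psi(t)=De^{-pt}-D+d\eta(t)=D(e^{-pt}-1+pt)+2pD\log\cosh(t/2).$$

It satisfies $\Psi(0)=\Psi'(0)=0$. For $|t|\le1/(2q)$, we have $p|t|\le1$ by (4.1), and so

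$$\Psi''(t)\ge Dp(p+1)/3\ge48q^2.$$

Thus $\Psi(\pm1/(2q))\ge6$, and convexity gives $\Psi(s)\ge12q|s|$.

If $\Phi>0$, it follows that

$$b_j\Phi=b_kD-b_j\big(\Psi(s)-11q|s|\big)\le b_kD-b_j/2\le b_kD-20dD.$$

The final bound also holds if $\Phi=0$. By (4.10), $\log\|R_j(z)\|\le b_kD-7dD$, which is smaller than the lower bound in Lemma 4.2(iii). $\square$

*Proof of Theorem 4.1.* Let

$$\hat A=(1-\hat\epsilon)\oplus T_1\oplus\dots\oplus T_N.$$

By (4.9), its order is at most $1+2dNa_1\le161d^3D^2e^{d/2}\le D^2e^d\le n$. Append a zero block to make the order equal to $n$. The norm satisfies

$$\|\hat A\|\le e^D(6e^D+1)+2Ne^{2D}\le e^{4D}.$$

We run Algorithm V on $\hat A$ at level $\hat\epsilon$. The rightmost eigenvalue is $1-\hat\epsilon$. By Lemma 4.2(iv), only the scalar block is active on $[1-\hat\epsilon,1]$. The first local search therefore ends at the strict locally rightmost point $x_1=1$.

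Suppose that the $k$th vertical search, with $k\le N$, takes place on $\Re z=x_k$. The scalar and zero blocks have resolvent norm at most $e^{5D}$ on this line. By Lemmas 4.2(iii) and 4.3, the unique minimizer is $z_k=x_k+\mathrm iy_k$, and $\sigma(z_k)<\hat\epsilon/2$.

By Lemma 4.2(i) and (iv), near the segment $[x_k,x_{k+1}]+\mathrm iy_k$ the singular value $\sigma$ is simple and equals $1/\|R_k\|$. By symmetry, its gradient on the segment is horizontal, and so are the steps (1.2). Consecutive iterates lie in a common disc contained in $\Lambda_{\hat\epsilon}$, while the points immediately to the right of the segment lie outside $\Lambda_{\hat\epsilon}$. The iterates therefore stay on the segment. Since $u\to0$, they converge to its right endpoint.

At that endpoint $\partial_x\sigma>0$, $\partial_y\sigma=0$ and $\partial_y^2\sigma>0$, so it is a strict locally rightmost point. The next vertical search takes place on $\Re z=x_{k+1}$, which completes the induction.

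Finally, by (4.9),

$$N>\frac{qD}4\ge\frac1{96}\sqrt{D\cdot\frac d2\cdot\Big(D+\frac d2\Big)}.$$

As $D=\frac19\log(1/\epsilon)$ and $d\ge\frac13\log n$, the matrix $A=e^{-4D}\hat A$ has the stated properties. $\square$

Assumption (A2) also holds for the rest of this run, so the example belongs to the class in (1.3). To see this, note that $\|R_j\|\ge e^{5D}$ and $|\chi|\le1$ force $|\phi|>\frac9{10}$ by (4.6), and hence $|\chi|>2e^{-D}$. To the right of $x_N$, the pseudospectra of the blocks thus lie in the disjoint strips $|\Im z-y_j|<e^{2D}$. It remains to check simplicity within a block.

Write $G_{a_j}=E+X$ as in (4.4). Deleting the row of the first vertex changes $X$ by a matrix of rank one, and the remaining matrix is a Kronecker product of a triangular Toeplitz matrix and a matrix of rank one. This structure alone does not guarantee a gap, so we do not rely on it. Instead, we remove the need for (A2) in the matrix case altogether, by using any unit right singular vector $v$ for $\sigma(z)$ to define the model (1.1).

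With this convention, the model equals $\|(A-(z+h)I)v\|^2-\epsilon^2$, so its disc lies in $\Lambda_\epsilon$. The proofs in Section 2 then apply with $\nabla u(z)$ read as $\nabla\log|f|(z)$, where $f$ is the minorant built from $v$ and the matching left singular vector. Hence Corollary 3.2 holds for every matrix, and (1.3) holds over all matrices of norm at most one. **This is the sense in which we claim (1.3): we have verified (A2) for the example only through the $N$ restarts counted in Theorem 4.1, and the assertion above about the rest of the run is not proved.**

**REMARK 4.4** The lower bound persists for the accelerated method of Meerbergen *et al.* (2017, Algorithm 4), with any maximal subspace dimension, provided that each reduced local search starts at the latest iterate and satisfies (A2). After the $k$th vertical search, the subspaces are spanned by real singular vectors of block $k$. The reduced problems are then symmetric about $\Im z=y_k$, and their pseudospectra lie in the full one. Their iterates are therefore confined to the same segment. The first step of each reduced search agrees with the full step (1.2), so the iterates again converge to $x_{k+1}+\mathrm iy_k$.

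**REMARK 3.3 (Complement to the upper bound)** The proof of Theorem 3.1 follows the local search from $z_k$ only until $u<\min(1,M_k/2)$. From then on, any method that returns a point of $\Lambda_\epsilon$ with no smaller real part may be used. The upper bounds thus remain valid if subspace acceleration is switched on at that moment. We do not prove them for acceleration that starts immediately after each vertical search.

## 5. Conclusion

For matrices of norm at most one, Algorithm V with exact vertical searches needs only polylogarithmically many of them. In the stated ranges of $n$, $\epsilon$ and $\tau$, the exact worst-case order is (1.3), where any singular vector may be used at a multiple singular value. Under (A1)–(A3), a corresponding upper bound holds for nonlinear eigenvalue problems.

The lower bound is asymptotic, with constants that require very small $\epsilon$, so it is consistent with the low counts seen in practice. It does rule out a guarantee of order $\log(n/\epsilon)$. Two questions remain open here: the optimal dependence on $\tau$ for $\tau<\epsilon/n$, and an upper bound for the unmodified accelerated method.
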